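\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\nr}[1]{\Vert #1\Vert_{2,\rho}}
\newcommand{\tf}{\widetilde f}
\newcommand{\cC}{\mathcal C^\alpha(L)}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Exact posterior contraction rates for squared-exponential Gaussian process regression on the whole space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the posterior contraction rate of the randomly rescaled squared-exponential Gaussian process in regression on $\R^d$, for covariates with exponential-type or polynomial tails. The rate holds in the integrated $L^2$ norm, adapts to every H\"older smoothness $\alpha>0$, and is exact, including its logarithmic factor. With Gaussian covariates it is $\{(\log n)^{1+d/2}/n\}^{\alpha/(2\alpha+d)}$. With polynomial tails it is slower than $n^{-\alpha/(2\alpha+d)}$ by a power of $n$, even if the error is measured on a fixed ball. We also find the best rate attainable by any choice of bandwidth, deterministic or data-driven. The main tool is a leave-out inequality that holds with high probability and loses no logarithm.
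\end{abstract}

\section{Introduction}

The squared-exponential kernel $K_a(x,x')=\exp(-a^2|x-x'|^2)$ is a default choice in Gaussian process (GP) regression \cite{RW}, and on compact domains its frequentist behavior is well understood. For an $\alpha$-smooth truth, a suitable inverse bandwidth $a=a_n$ gives the posterior contraction rate $n^{-\alpha/(2\alpha+d)}$ up to a logarithm \cite{VZ07}. A gamma prior on $a^d$ does the same without knowledge of $\alpha$ \cite{VZ09}. Rates for GP priors in integrated norms under a random design are given in \cite{VZ11,PBC,Rosa}. Van der Vaart and van Zanten \cite{VZ09} pointed out that no such results were available on the whole of $\R^d$. They expected a global rate to require a restriction on the tails of the truth, and a rate on compact subsets to hold without one.

Bhattacharya and Pati \cite{BP} took up this question in the model
\begin{equation}\label{model}
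Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim\rho,\quad \xi_i\sim \mathrm N(0,\sigma^2),\qquad i=1,\dots,n,
\end{equation}
where all the $X_i$ and $\xi_i$ are independent and $\sigma^2$ is known. Their Theorem 4.2 gives the rate $n^{-\alpha/(2\alpha+1)}\log n$ in $L^2(\rho)$ when $d=1$ and $\rho$ is Gaussian. It requires a lower bound on $\alpha$, uses $\alpha$ to set the bandwidth, and defines smoothness through an eigenbasis that changes with $n$. Nieman, Szab\'o and van Zanten \cite{NSZ} treat a deterministic bandwidth and light-tailed covariates in the Hellinger distance. Rosa's $L^2(\rho)$ theorem for Gaussian priors \cite{Rosa} allows low smoothness, but assumes polynomially decaying eigenvalues and so excludes $K_a$. Frequentist results for unbounded covariates include \cite{KKW,ES}. We know of no adaptive $L^2(\rho)$ rate, and no sharp lower bound, for the squared-exponential posterior on the whole space.

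In this article we obtain both, for the unmodified prior of \cite{VZ09}, in every dimension and over H\"older balls of every order $\alpha>0$. The table shows the exact worst-case rates. Its last column is the best rate that any way of choosing $a$ can give.
\begin{center}\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
density of $\rho$ & gamma prior on $a^d$: $\epsilon_n$ & best bandwidth: $\delta_n$\\ \hline
$\asymp e^{-b|x|^\gamma}$ & $\{(\log n)^{1+d/\gamma}/n\}^{\alpha/(2\alpha+d)}$ & $\{(\log n)^{d/\gamma}/n\}^{\alpha/(2\alpha+d)}$\\
$\asymp(1+|x|)^{-d-\nu}$ & $\{n(\log n)^{d/2}\}^{-\alpha/(2\alpha+d+2\alpha d/\nu)}$ & equal to $\epsilon_n$
\end{tabular}
\end{center}
For a Gaussian covariate on the line, the logarithmic factors are $(\log n)^{3\alpha/(4\alpha+2)}$ and $(\log n)^{\alpha/(4\alpha+2)}$. Both are smaller than the factor in \cite{BP}, and neither can be improved. For polynomial tails the exponent of $n$ itself deteriorates. The sparse outlying covariates pull the posterior of $a$ down, so the loss is present on every fixed ball as well. We also show that, contrary to the expectation in \cite{VZ09}, a truth of unrestricted growth can make the posterior inconsistent on every ball.

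The main difficulty is to pass from the fit at the design points to the $L^2(\rho)$ error when $a$ depends on the data. Leave-one-out arguments \cite{Zhang,MR} lose only a constant, but they bound an expectation for one kernel at a time. Matrix concentration is uniform, but it loses a logarithm where the design becomes sparse. Theorem \ref{thm:hp} avoids both defects by leaving out about $n^{1-\eta}$ points at once. It needs only a crude sup-norm bound on the fit, which we obtain from a commutator estimate in the spirit of \cite{CT}. We locate the posterior of $a$ through the marginal likelihood, as in \cite{RS}. A logarithmic loss for randomly rescaled smooth priors on compact spaces was shown in \cite{CKP}.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $B(x,h)$ for a ball, $\nr{\cdot}$ for the norm of $L^2(\rho)$, and $\widehat u(\omega)=\int u(x)e^{-i\omega\cdot x}dx$. For operators, $\Vert\cdot\Vert$ is the operator norm and $\preceq$ is the positive semi-definite order. With $k=\lceil\alpha\rceil-1$, the H\"older ball $\cC$ consists of the functions on $\R^d$ whose derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $(\alpha-k)$-H\"older with constant $L$. Expectation under \eqref{model} is denoted by $\E_0$.

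The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They do not depend on $n$, $a$ or $f_0\in\cC$. A bound holds \emph{with high probability} (w.h.p.) if, for each $q$, it holds with probability at least $1-n^{-q}$ for all large $n$, with constants that may depend on $q$. Polynomially many such bounds hold simultaneously w.h.p. The concentration inequalities that we use are collected in Appendix \ref{app:useful}.

\subsection{The GP posterior}

Let $K$ be a continuous positive definite kernel on $\R^d$ with $K(x,x)=1$. Let $\HH$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Put
\[
\Sigma=\int K_x\otimes K_x\,d\rho(x),\quad S_n=\sum_{i\le n}K_{X_i}\otimes K_{X_i},\quad A_n=(I+S_n)^{-1},\quad G=(K(X_i,X_j))_{i,j\le n}.
\]
The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the integral operator of $K$ on $L^2(\rho)$. For $y\in\R^n$, the ridge fit $\mathcal Ry=A_n\sum_iy_iK_{X_i}=\sum_i[(I+G)^{-1}y]_iK_{X_i}$ attains
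\begin{equation}\label{ridge}
\min_{g\in\HH}\Big\{\sum_{i\le n}(y_i-g(X_i))^2+\Vert g\Vert_\HH^2\Big\}=y^\T(I+G)^{-1}y .
\end{equation}
In particular $\Vert\mathcal Ry\Vert_\infty\le\Vert\mathcal Ry\Vert_\HH\le|y|$. Under the prior $\mathrm{GP}(0,\sigma^2K)$, the posterior is Gaussian with mean $\tf=\mathcal RY$ and covariance function $\sigma^2\langle K_x,A_nK_{x'}\rangle$. We set
\begin{equation}\label{var}
s_n^2(x)=\langle K_x,A_nK_x\rangle=\sup_{g\ne0}\frac{g(x)^2}{\Vert g\Vert_\HH^2+\sum_{i\le n}g(X_i)^2},\qquad v_n=\int s_n^2\,d\rho .
\end{equation}
Let $F_0=(f_0(X_i))_{i\le n}$. The residual of the noiseless fit is $r_n=f_0-\mathcal RF_0$, and its values at the design points form the vector $(I+G)^{-1}F_0$. Our bounds are expressed through
\begin{gather*}
J_n=F_0^\T(I+G)^{-1}F_0=\sum_{i\le n}r_n(X_i)^2+\Vert\mathcal RF_0\Vert_\HH^2,\\
N_n=\tr G(I+G)^{-1}=\sum_{i\le n}s_n^2(X_i),\qquad D_n=\log\det(I+G)\ge N_n .
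\end{gather*}

Let $X_{n+1},X_{n+2},\dots$ be further independent draws from $\rho$. A subscript $m$ indicates that $X_1,\dots,X_m$ are used. For $m>n$, let $P=(\langle K_{X_i},A_nK_{X_j}\rangle)_{n<i,j\le m}$. Updating the posterior with the additional points gives
\begin{equation}\label{update}
(r_m(X_i))_{n<i\le m}=(I+P)^{-1}(r_n(X_i))_{n<i\le m},\qquad \sum_{n<i\le m}s_m^2(X_i)=\tr P(I+P)^{-1}.
\end{equation}

\section{Integrated error in random design GP regression}

In this section the correlation kernel $K$ and the probability measure $\rho$ are arbitrary, and no constant depends on them. Proofs are deferred to Section \ref{sec:proofs}.

\subsection{Bounds for a single kernel}

Define $B_n=\inf_{g\in\HH}\{\nr{f_0-g}^2+\Vert g\Vert_\HH^2/n\}$ and $V_n=\sum_j\lambda_j/(1+n\lambda_j)$. The following proposition suffices for a deterministic bandwidth. Part (a) is the leave-one-out argument of \cite{Zhang,MR} applied to the posterior, and part (b) is an in-probability form of the lower bound in \cite[Lemma 2]{MR}.

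\begin{proposition}\label{prop:one}
(a) For every $f_0\in L^2(\rho)$,
\[
\E_0\int\nr{f-f_0}^2\,\Pi(df\mid Y,X)\le\frac4{n+1}\E(J_{n+1}+\sigma^2N_{n+1})\le4(B_n+\sigma^2V_n).
\]
(b) With probability at least $1-1/(4nV_n)$, we have $v_n\ge V_n/2$.
\end{proposition}

\subsection{Bounds with high probability}

For a random bandwidth we need a version of part (a) that survives a union bound.

\begin{theorem}\label{thm:hp}
Let $\Vert f_0\Vert_\infty\le L$, fix $\eta\in(0,1)$, and put $m=n+\lceil n^{1-\eta}\rceil$. Then w.h.p.\ the posterior covariance operator on $L^2(\rho)$ has norm $O(\log n/n)$, and
\begin{align}
n\nr{r_n}^2&\lesssim J_n+(1+\Vert\mathcal RF_0\Vert_\HH^2)\log n,\label{hp1}\\
n\nr{r_n}^2&\lesssim J_n+(\Vert r_n\Vert_\infty^2+\Vert r_m\Vert_\infty^2)\,n^\eta\log n,\label{hp2}\\
nv_n+n\nr{\mathcal R\xi}^2&\lesssim N_n+n^\eta\log n,\qquad \Vert\mathcal R\xi\Vert_\HH^2\lesssim N_n+\log n.\label{hp3}
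\end{align}
\end{theorem}

The bound \eqref{hp1} is the usual consequence of matrix concentration. To see the use of \eqref{hp2}, note that $\Vert r_n\Vert_\infty^2\lesssim 1+J_n$ always. Since $\eta$ is arbitrary, improving this trivial bound by any power of $n$ removes the logarithm.

\section{The squared-exponential kernel on $\R^d$}

From now on $\Pi_a$ is the prior $\mathrm{GP}(0,\sigma^2K_a)$ and $\Vert\cdot\Vert_a$ is the norm of the Hilbert space $\HH_a$ of $K_a$. We write $J_n(a)$, $D_n(a)$, and so on. The design has a density $p$ satisfying one of the following conditions.
\begin{description}
\item[(E)] $p(x)\asymp\exp(-b|x|^\gamma)$ for some $b,\gamma>0$.
\item[(P)] $p(x)\asymp(1+|x|)^{-d-\nu}$ for some $\nu>0$.
\end{description}
The rates $\epsilon_n$ and $\delta_n$ are those in the table of the Introduction. We have $\widehat K_a(\omega)=\pi^{d/2}a^{-d}e^{-|\omega|^2/(4a^2)}$ and $\Vert g\Vert_a^2=(2\pi)^{-d}\int|\widehat g|^2/\widehat K_a$.

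Two estimates, proved in Appendix \ref{app:kernel}, explain the rates. Define
\[
\begin{array}{lll}
\mathcal N(a)=a^d(\log n)^{d/2+d/\gamma},&\mathcal D(a)=\mathcal N(a)\log n&\text{under \textbf{(E)}},\\[2pt]
\mathcal N(a)=n(a^d/n)^{\nu/(d+\nu)},&\mathcal D(a)=\mathcal N(a)&\text{under \textbf{(P)}}.
\end{array}
\]
In both lemmas $c_0>0$ is fixed and $n^{c_0}\le a^d\le n^{1-c_0}$.

\begin{lemma}\label{lem:size}
Let $f_0\in\cC$ and $n\le m\le2n$. Then w.h.p.
\[
\sup_{a'\le a}N_m(a')\lesssim\mathcal N(a),\qquad\sup_{a'\le a}D_m(a')\lesssim\mathcal D(a),\qquad J_m(a)\lesssim n(a^2\log n)^{-\alpha}+\mathcal N(a).
\]
\end{lemma}

\begin{lemma}\label{lem:osc}
Let $U$ be a ball. There is $f_0\in\cC$ such that, for large $n$ and whenever $|Y|\le n$,
\[
\sup_{a'\le a}\Pi_{a'}\Big(\int_U|f-f_0|\,dx\le c\,(a^2\log n)^{-\alpha/2}\Bigm|Y,X\Big)\lesssim n^{-2}.
\]
If $\alpha$ is not an integer, one function $f_0$ serves for all $n$, $a$ and $U$.
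\end{lemma}

Balancing $n(a^2\log n)^{-\alpha}$ against $\mathcal N(a)$ gives $\delta_n$. The marginal likelihood balances it against $\mathcal D(a)$ instead, which gives $\epsilon_n$.

\subsection{Rates for a random bandwidth}

Let $\Pi=\int\Pi_a\,\varpi(da)$, where $a^d$ has a fixed gamma distribution under $\varpi$. This prior depends on none of $n$, $\alpha$, $L$ and $\rho$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume {\bf(E)} or {\bf(P)}, and let $d\ge1$ and $\alpha,L>0$.

(i) For a sufficiently large constant $M$,
\[
\sup_{f_0\in\cC}\E_0\,\Pi(\nr{f-f_0}>M\epsilon_n\mid Y,X)\to0 .
\]

(ii) For every ball $U$ there are $c>0$ and $f_0=f_{0,n}\in\cC$ such that
\[
\E_0\,\Pi\Big(\int_U|f-f_0|\,dx\le c\,\epsilon_n\Bigm|Y,X\Big)\to0 .
\]
If $\alpha$ is not an integer, $f_0$ can be taken independent of $n$.
\end{theorem}

Since $\int_U|u|\,dx\lesssim\nr u$, the rate $\epsilon_n$ is exact both in $L^2(\rho)$ and on each ball. Even for the statement on a ball, some restriction on the growth of $f_0$ is necessary.

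\begin{proposition}\label{prop:growth}
Assume {\bf(E)} or {\bf(P)}, and let $f_0(x)=\exp\exp\exp|x|^2$. For every ball $U$ there is $C$ such that, for all $t>0$,
$\limsup_n\E_0\,\Pi(\nr{(f-f_0)1_U}\le t\mid Y,X)\le Ct$.
\end{proposition}

\subsection{The best rate over all bandwidths}

\begin{theorem}\label{thm:best}
Assume {\bf(E)} or {\bf(P)}, and put $a_*=\delta_n^{-1/\alpha}(\log n)^{-1/2}$.

(i) $\sup_{f_0\in\cC}\E_0\int\nr{f-f_0}^2\,\Pi_{a_*}(df\mid Y,X)\lesssim\delta_n^2$.

(ii) There are $C$ and $f_0=f_{0,n}\in\cC$ such that, for each $t>0$, with probability tending to one,
\[
\sup_{a>0}\Pi_a(\nr{f-f_0}\le t\delta_n\mid Y,X)\le Ct .
\]
If $\alpha$ is not an integer, $f_0$ can be taken independent of $n$.
\end{theorem}

Because of the supremum, part (ii) covers every hyperprior on $a$ and every empirical Bayes rule. The prior variance is held at $\sigma^2$ throughout, as in \cite{BP}.

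\begin{rem}
Under {\bf(E)}, and under {\bf(P)} with $\nu>2\alpha$, the rate $n^{-\alpha/(2\alpha+d)}$ is attainable by other methods; compare \cite{KKW}. Indeed, split each unit lattice cube $U$ with $n\rho(U)\ge1$ into about $(n\rho(U))^{d/(2\alpha+d)}$ equal subcubes. The $L^2(\rho)$ orthogonal series estimator for piecewise polynomials of degree $\lceil\alpha\rceil-1$ on these subcubes has risk $\lesssim n^{-2\alpha/(2\alpha+d)}\sum_U\rho(U)^{d/(2\alpha+d)}$, and the sum over all unit cubes is finite. So no bandwidth makes the posterior minimax in these cases. For a Lipschitz truth and a Student covariate with three degrees of freedom, the exponent is $3/11$ instead of $1/3$.
\end{rem}

\begin{rem}
The class in \cite[Theorem 4.2]{BP} is not a H\"older ball. It requires $\sum_jj^{2\alpha}\theta_j^2<\infty$ for the coefficients of $f_0$ in the eigenbasis of $K_a$, with $a=n^{1/(2\alpha+1)}$. There $\lambda_j=\lambda_1\zeta^{j-1}$ with $\lambda_1\asymp-\log\zeta\asymp1/a$, so $k=\max\{j:n\lambda_j\ge1\}\asymp a\log n$ and $V_n\asymp k/n$. As $j^{-2\alpha}/\lambda_j$ is log-convex, $B_n=\sum_j\theta_j^2/(1+n\lambda_j)\lesssim a/n+k^{-2\alpha}$. For that prior and class, Proposition \ref{prop:one} and \eqref{small} thus give the exact rate $n^{-\alpha/(2\alpha+1)}(\log n)^{1/2}$ for every $\alpha>0$.
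\end{rem}

\section{Proof of main results}\label{sec:proofs}

\subsection*{Proof of Proposition \ref{prop:one}}

Given $X$, the variance of $\mathcal R\xi(x)$ is $\sigma^2\langle K_x,A_nS_nA_nK_x\rangle\le\sigma^2s_n^2(x)$. Hence the left side of (a) is at most $\E(\nr{r_n}^2+2\sigma^2v_n)$. Take $m=n+1$ in \eqref{update}, so that $0\le P\le1$. By exchangeability,
\[
\E\nr{r_n}^2\le4\,\E r_m(X_m)^2\le4\,\E J_m/m,\qquad \E v_n\le2\,\E s_m^2(X_m)=2\,\E N_m/m .
\]
By \eqref{ridge}, $\E J_m/m\le B_n$. Let $(u_j)$ be an orthonormal eigenbasis of $\Sigma$ and put $z_j=\langle u_j,S_mu_j\rangle$. Concavity of $z/(1+z)$ gives $\E N_m\le\E\sum_jz_j/(1+z_j)\le mV_m\le mV_n$. This proves (a).

For (b), note that $v_n\ge\sum_j\lambda_j/(1+\langle u_j,S_nu_j\rangle)$. By the Cauchy--Schwarz inequality, $V_n^2\le v_nZ$, where
\[
Z=\sum_j\frac{\lambda_j}{(1+n\lambda_j)^2}+\sum_{i\le n}\sum_j\frac{\lambda_ju_j(X_i)^2}{(1+n\lambda_j)^2}.
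\]
We have $\E Z=V_n$. Since $\sum_ju_j(x)^2=1$, the $n$ independent terms lie in $[0,1/(4n)]$. So $\operatorname{Var}Z\le V_n/(4n)$, and Chebyshev's inequality completes the proof.\qed

\subsection*{Proof of Theorem \ref{thm:hp}}

Apply Lemma \ref{lem:matrix}(a) to the vectors $(K_{X_i},f_0(X_i)/L)/\sqrt2\in\HH\oplus\R$. Evaluating the quadratic forms at $(\mathcal RF_0,-L)$ gives \eqref{hp1}. Restricting them to $\HH$ gives
\begin{equation}\label{op}
\Vert A_n^{1/2}\Sigma A_n^{1/2}\Vert\lesssim(\log n)/n,
\end{equation}
which is the bound on the posterior covariance operator.

Let $k=m-n$. The matrix $P$ in \eqref{update} is the Gram matrix of the $k$ vectors $A_n^{1/2}K_{X_i}$, $n<i\le m$. Given $X_1,\dots,X_n$, these are independent and have norm at most one. By \eqref{op}, their second moment operator $\Gamma$ satisfies $k\Vert\Gamma\Vert\le n^{-\eta/2}$. Lemma \ref{lem:matrix}(b) yields $\Vert P\Vert\lesssim1$ w.h.p. Therefore
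\[
Z:=\sum_{n<i\le m}r_n(X_i)^2\lesssim\sum_{n<i\le m}r_m(X_i)^2 .
\]
The function $r_m$ is symmetric in the $m$ points. Given these points up to order, the last $k$ of them are a sample without replacement. By \eqref{chernoff}, w.h.p.
\[
Z\lesssim(k/n)J_m+\Vert r_m\Vert_\infty^2\log n .
\]
By \eqref{ridge}, $J_m\le J_n+Z$. Since $k/n\to0$, we may thus replace $J_m$ by $J_n$ in the last display. A second use of \eqref{chernoff}, now given $X_1,\dots,X_n$, shows that $k\nr{r_n}^2\lesssim Z+\Vert r_n\Vert_\infty^2\log n$. Multiplying by $n/k$ proves \eqref{hp2}.

The same argument applies to the variances, which lie in $[0,1]$. It gives
\[
\tr P\lesssim\sum_{n<i\le m}s_m^2(X_i)\lesssim(k/n)N_m+\log n,\qquad kv_n\lesssim\tr P+\log n .
\]
Moreover $N_m\le N_n+\tr P$, because $s_m\le s_n$. Hence $nv_n\lesssim N_n+n^\eta\log n$.

Finally, given $X$, the vector $\mathcal R\xi$ is centered Gaussian with covariance $\sigma^2A_nS_nA_n$. In $\HH$ this covariance has trace at most $\sigma^2N_n$ and norm at most $\sigma^2$. In $L^2(\rho)$ it has trace at most $\sigma^2v_n$ and norm $O(\log n/n)$. The rest of \eqref{hp3} follows from \eqref{gauss}.\qed

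\subsection*{Proof of Theorem \ref{thm:main}}

Put $t_n=n\epsilon_n^2$ and $a_n=\epsilon_n^{-1/\alpha}(\log n)^{-1/2}$. Substitution gives $\mathcal D(a_n)\asymp t_n$ and $n^c\le a_n^d\le t_n\le n^{1-c}$ for large $n$. Let $\Lambda(a)$ be the ratio, at $Y$, of the density of $\mathrm N(0,\sigma^2(I+G))$ to that of $\mathrm N(F_0,\sigma^2I)$. Then
\begin{equation}\label{ml}
-2\log\Lambda(a)=D_n(a)+\sigma^{-2}\{Q(a)-|\xi|^2\},\qquad Q(a)=Y^\T(I+G)^{-1}Y .
\end{equation}
The posterior of $a$ is proportional to $\Lambda\,d\varpi$. We work on the event $|Y|\le n$.

Fix a grid in $[e^{-n},n]$ with mesh $n^{-10}$ in $\log a$. It has $O(n^{11})$ points, so the w.h.p.\ bounds below hold at all grid points at once. Since $|\partial K_a/\partial\log a|\le1$ and $\Vert(I+G)^{-1}\Vert\le1$, the function $\log\Lambda$ is $O(n^3)$-Lipschitz in $\log a$. The same is true, in the sup-norm, of the mean and covariance functions of $\Pi_a(\cdot\mid Y,X)$. Rounding $a$ to the grid thus changes each of these by $O(n^{-7})$.

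\medskip\noindent\emph{Step 1: a lower bound on the evidence.}
We have $Q(a)-|\xi|^2\le J_n(a)+2\xi^\T(I+G)^{-1}F_0$. Given $X$, the last term is centered normal with variance at most $4\sigma^2J_n(a)$. Lemma \ref{lem:size} therefore gives $\log\Lambda\ge-Ct_n$ on $[a_n,2a_n]$. Since $\varpi[a,2a]\ge e^{-Ca^d}$ for $a\ge1$, w.h.p.
\begin{equation}\label{evidence}
\textstyle\int\Lambda\,d\varpi\ge e^{-C_0t_n}.
\end{equation}
For large $C_1$, the complement of $I_n=[e^{-n},(C_1t_n)^{1/d}]$ has prior mass at most $e^{-(C_0+1)t_n}$. As $\E_0\Lambda(a)=1$, its posterior mass tends to zero in probability.

Call a grid point $a\in I_n$ \emph{plausible} if $\Lambda(a)\ge n^{-1}\int\Lambda\,d\varpi$. The values in $I_n$ whose nearest grid point in $I_n$ is not plausible have posterior mass $O(1/n)$. So it suffices to study plausible points.

\medskip\noindent\emph{Step 2: location of the plausible points.}
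We show that there is a constant $M_0$ such that, with probability tending to one, every plausible $a$ satisfies
\begin{equation}\label{loc}
J_n(a)\lesssim t_n,\qquad a\le\bar a:=M_0a_n .
\end{equation}
Let $\mu_j$ be the eigenvalues of $G$ and $H(a)=\sum_j\log(1+\mu_j^2)$. The formula for the Hellinger affinity of two normal laws gives
\[
\E_0\{\Lambda(a)^{1/2}\mid X\}=\prod_j\frac{(1+\mu_j)^{1/4}}{(1+\mu_j/2)^{1/2}}\,\exp\Big\{-\frac{F_0^\T(I+G/2)^{-1}F_0}{8\sigma^2}\Big\}\le e^{-c\{H(a)+J_n(a)\}}.
\]
By Markov's inequality and \eqref{evidence}, w.h.p.\ every plausible $a$ has $H(a)+J_n(a)\le C_2t_n$. It remains to show that $H(a)>C_2t_n$ for all $a\in I_n$ with $a\ge\bar a$. The constants in the rest of this step do not depend on $M_0$.

Under \textbf{(P)}, let $R=(n/\bar a^d)^{1/(d+\nu)}$. Consider the cubes of side $1/\bar a$ centered at the points of $(C/\bar a)\mathbb Z^d\cap B(0,R)$. Each has $\rho$-mass $\gtrsim1/n$, and the events that they contain a design point are negatively correlated. By Chebyshev's inequality, $\gtrsim(\bar aR)^d$ of them are occupied with probability tending to one. Choose one design point in each occupied cube. If $C$ is large, then for every $a\ge\bar a$ the corresponding submatrix of $G$ is $\succeq I/2$, by diagonal dominance. Interlacing gives $H(a)\gtrsim(\bar aR)^d\asymp M_0^{d\nu/(d+\nu)}t_n$.

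Under \textbf{(E)}, we minorize the spectral density, as in \cite{NW}. Fix a real Schwartz correlation function $k_0$ with Fourier transform supported in the unit ball. Let $\Omega=c_1\bar a\sqrt{\log n}$, with $c_1$ small. For $\bar a\le a\le(C_1t_n)^{1/d}$, comparison of Fourier transforms gives
\[
G\succeq c(\Omega/a)^de^{-\Omega^2/(4a^2)}G_0\succeq n^{-c_1^2}G_0,\qquad G_0=\big(k_0(\Omega(X_i-X_j))\big)_{i,j\le n}.
\]
Consider the cubes of side $c/\Omega$ centered at the points of $(C/\Omega)\mathbb Z^d\cap B(0,c_1(\log n)^{1/\gamma})$. By \eqref{chernoff}, w.h.p.\ the $l$th cube contains $n_l\ge n^{2\alpha/(2\alpha+d)-2bc_1^\gamma}$ design points, for every $l$. Let $z\in\R^n$ equal $\theta_l/n_l$ at the points in the $l$th cube and zero at all other points. For $c$ small and $C$ large, the matrix of block averages of $G_0$ is $\succeq I/2$ by diagonal dominance. Hence
\[
\textstyle z^\T G_0z\ge\frac12\sum_l\theta_l^2\ge\frac12(\min_ln_l)|z|^2 .
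\]
For small $c_1$, the number of eigenvalues of $G$ exceeding $n^{\alpha/(2\alpha+d)}$ is therefore at least the number of cubes. This gives $H(a)\gtrsim\Omega^d(\log n)^{1+d/\gamma}\asymp M_0^dt_n$.

In both cases a large $M_0$ proves \eqref{loc}, uniformly over $f_0\in\cC$. Part (ii) of the theorem now follows from Lemma \ref{lem:osc} with $a=2\bar a$.

For part (i), choose small constants $\kappa,\beta>0$ such that, with $\ell=n^\kappa$ and for large $n$,
\[
\ell^{(d+2)^2+1}\le a_n^{1/2},\qquad n^{2\beta}\le a_n^{1/2},\qquad4\alpha\beta\le\kappa .
\]
We use Theorem \ref{thm:hp} with $\eta=\kappa/2$. By \eqref{hp3} and Lemma \ref{lem:size},
\begin{equation}\label{noise}
v_n+\nr{\mathcal R\xi}^2\lesssim\epsilon_n^2\quad\text{at all grid points }a\le\bar a .
\end{equation}
The next two steps prove that $\nr{r_n}\lesssim\epsilon_n$ at all plausible points.

\medskip\noindent\emph{Step 3: plausible points with $a\ge a_nn^{-2\beta}$.}
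By \eqref{hp2} and \eqref{loc}, it is enough to show that $\Vert r_n\Vert_\infty^2+\Vert r_m\Vert_\infty^2\lesssim t_n/\ell$. We treat $r_n$; the argument for $r_m$ is identical, since it uses only the following two facts. First, by Lemma \ref{lem:size}, $J:=J_n(a)\lesssim t_nn^{4\alpha\beta}\le t_n\ell$. Second, the number of design points in every ball obeys \eqref{vc}. Note also that under either design condition, $p(x)+1/n\asymp p(x')+1/n$ when $|x-x'|\le1/\ell$. Fix $x\in\R^d$ and write $g=\mathcal RF_0$.

Suppose that $np(x)\ge\ell^{d+2}a^d$. Then $B(x,1/(\ell a))$ contains $\gtrsim\ell^2$ design points, so one of them has $|r_n(X_i)|\lesssim\sqrt J/\ell$. Also $|g(x)-g(X_i)|\le\sqrt2\,a|x-X_i|\,\Vert g\Vert_a$. Hence $|g(x)|\lesssim1+\sqrt J/\ell$.

Suppose instead that $np(x)<\ell^{d+2}a^d$. Put $h=\ell^{d+3}/a$, so that $4h\le1/\ell$. Each ball of radius $1/a$ inside $B(x,4h)$ contains $\lesssim\ell^{d+2}$ design points. Let $w:\R^d\to[0,1]$ be $(1/h)$-Lipschitz, equal to one on $B(x,h)$ and zero outside $B(x,2h)$. Let $W=\operatorname{diag}(w(X_i))$.

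The matrix $GW-WG$ has entries $K_a(X_i,X_j)\{w(X_j)-w(X_i)\}$. Those with $|X_i-X_j|>h$ are at most $e^{-\ell^2}$ in absolute value. Every other nonzero entry has both points in $B(x,3h)$, and is at most $e^{-a^2|X_i-X_j|^2}|X_i-X_j|/h$ in absolute value. Bounding row and column sums gives
\[
\Vert GW-WG\Vert\lesssim\ell^{d+2}/(ah)=1/\ell .
\]
Let $z=(I+G)^{-1}F_0$, so that $|z|^2\le J$ and $g=\sum_iz_iK_{X_i}$. Define
\[
y=(I+G)Wz=WF_0+(GW-WG)z .
\]
Then $\mathcal Ry=\sum_iw(X_i)z_iK_{X_i}$. Since $w=1$ on $B(x,h)$, we have $g(x)=\mathcal Ry(x)+o(1)$. Consequently
\[
g(x)^2\lesssim1+|y|^2\lesssim\ell^{d+2}(ah)^d+J/\ell^2\le\ell^{(d+2)^2}+J/\ell^2 .
\]
In both cases $r_n(x)^2\lesssim t_n/\ell$, as required.

\medskip\noindent\emph{Step 4: plausible points with $a<a_nn^{-2\beta}$.}
Here the kernel may be too wide to localize. We show instead that $\Vert\tf\Vert_a$ is small, because otherwise a larger value of $a$ would have a much higher marginal likelihood. To begin with, \eqref{hp1}, \eqref{loc} and \eqref{noise} give $\nr{\tf-f_0}^2\lesssim\epsilon_n^2\log n$.

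Put $a'=a_nn^{-\beta}$ and $\tau=a_n^dn^{-1-\beta d/2}$. Define $R$ by $e^{-bR^\gamma}=\tau$ under \textbf{(E)}, and by $R^{-d-\nu}=\tau$ under \textbf{(P)}. Then $p\gtrsim\tau$ on $B(0,R)$. The mass $\rho(|x|>R-1)$ is at most $\tau n^{o(1)}$ under \textbf{(E)}, and is $O(\tau^{\nu/(d+\nu)})$ under \textbf{(P)}. So there is $c_2>0$ such that
\begin{equation}\label{slack}
n\rho(|x|>R-1)+(a'R)^d+(a')^d\tau^{-1}\epsilon_n^2\log n+\mathcal D(2a')+\log n\lesssim t_n':=t_nn^{-c_2}.
\end{equation}
Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $B(0,R-1)$ and zero outside $B(0,R)$, with derivatives bounded independently of $n$. Let $g=(\chi\tf)*\varphi_{a'}$, where $\varphi$ is the low-pass kernel of Appendix \ref{app:kernel}. Since $\widehat g$ is supported in $B(0,a')$, for every $a''\in[a',2a']$,
\[
\Vert g\Vert_{a''}^2\lesssim(a')^d\int(\chi\tf)^2dx\lesssim(a')^d(R^d+\tau^{-1}\epsilon_n^2\log n)\lesssim t_n' .
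\]
The derivatives of $\tf$ of order $k$ are $O(a^k\Vert\tf\Vert_a)$, and $\Vert\tf\Vert_a\le n$. Taking $k$ large gives $\Vert g-\chi\tf\Vert_\infty\lesssim n\{(1+a)/a'\}^k\lesssim n^{-3}$.

By convexity, $(y-\chi\tf)^2\le(y-\tf)^2+(1-\chi)y^2$ pointwise. Also $\sum_{|X_i|>R-1}Y_i^2\lesssim t_n'$ w.h.p., by \eqref{slack}, \eqref{chernoff} and \eqref{gauss}. Using $g$ as a competitor in \eqref{ridge}, we obtain
\[
Q(a'')\le Q(a)-\Vert\tf\Vert_a^2+Ct_n'\qquad\text{for all }a''\in[a',2a'] .
\]
Moreover $D_n(a'')\lesssim t_n'$, $D_n(a)\ge0$ and $\varpi[a',2a']\ge e^{-Ct_n'}$. Thus \eqref{ml} gives
\[
\textstyle\int\Lambda\,d\varpi\ge\Lambda(a)\exp\{\Vert\tf\Vert_a^2/(2\sigma^2)-Ct_n'\}.
\]
Since $a$ is plausible, $\Vert\tf\Vert_a^2\lesssim t_n'$. By Lemma \ref{lem:size}, $N_n(a)\lesssim t_n'$, so \eqref{hp3} gives $\Vert\mathcal RF_0\Vert_a^2\lesssim t_n'$ as well. As $t_n'\log n\le t_n$, a second use of \eqref{hp1} yields $n\nr{r_n}^2\lesssim t_n$.

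\medskip\noindent\emph{Step 5: conclusion.}
With probability tending to one, the following holds for every $a$ that rounds to a plausible point. The Gaussian measure $\Pi_a(\cdot\mid Y,X)$ on $L^2(\rho)$ has mean within $O(\epsilon_n)$ of $f_0$, and its covariance has trace $O(\epsilon_n^2)$ and norm $O(\log n/n)$. By \eqref{gauss} with $t=\log n$, it gives mass at most $1/n$ to $\{\nr{f-f_0}>M\epsilon_n\}$ for large $M$. All the bounds were uniform over $\cC$, so part (i) follows.\qed

\subsection*{Proof of Theorem \ref{thm:best}}

We have $\mathcal N(a_*)\asymp n\delta_n^2$. Part (i) follows from Proposition \ref{prop:one}(a) and Lemma \ref{lem:size}, using $J_m\le mL^2$ and $N_m\le m$ on the exceptional event.

For part (ii), Lemma \ref{lem:osc} supplies $f_0$ and handles all $a\le a_*$ when $t$ is small. Larger $t$ are covered by increasing $C$. By \eqref{small}, it remains to show that $\inf_{a\ge a_*}v_n(a)\gtrsim\delta_n^2$ with probability tending to one.

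For $\tau,u>0$, let $E=\{p\ge\tau\}$. On $L^2(dx)$, let $\mathcal K$ be convolution with $K_a$, and let $\mathcal P$ be the projection onto the frequencies $|\omega|\le2a\sqrt u$. The $\lambda_j$ are the eigenvalues of $\mathcal K^{1/2}p\,\mathcal K^{1/2}\succeq\tau\mathcal K^{1/2}1_E\mathcal K^{1/2}$. The last operator has the same nonzero eigenvalues as
\[
\tau1_E\mathcal K1_E\succeq\tau a^{-d}e^{-u}\,1_E\mathcal P1_E .
\]
The eigenvalues of $1_E\mathcal P1_E$ lie in $[0,1]$, and their sum is a constant times $(a\sqrt u)^d\operatorname{Leb}(E)$. Hence
\[
V_n(a)\gtrsim\min(a^d/n,\ \tau e^{-u})\,u^{d/2}\operatorname{Leb}(E).
\]
Under \textbf{(E)} take $\tau=e^{-u}=(a_*^d/n)^{1/2}$. Under \textbf{(P)} take $\tau=a_*^d/n$ and $u=1$. In both cases $V_n(a)\gtrsim\mathcal N(a_*)/n\asymp\delta_n^2$ for every $a\ge a_*$.

Since $n\delta_n^2\ge n^c$, Proposition \ref{prop:one}(b) gives $v_n\gtrsim\delta_n^2$ simultaneously at the $O(\log n)$ values $2^ja_*\le n^{1/d}$, $j\ge0$, with probability tending to one. For $a\le a'\le2a$ we have $\Vert g\Vert_{a'}^2\le2^d\Vert g\Vert_a^2$, so $v_n(a')\ge2^{-d}v_n(a)$ by \eqref{var}. This covers $a_*\le a\le n^{1/d}$.

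Finally, taking $g=K_x$ in \eqref{var} gives $s_n^2(x)\ge\{1+\sum_iK_a(x,X_i)^2\}^{-1}$. The sum has $\rho$-integral $O(n/a^d)$. By Jensen's inequality, for any fixed ball $U$,
\begin{equation}\label{white}
\textstyle\int_Us_n^2\,d\rho\gtrsim1\qquad\text{whenever }a^d\ge n .
\end{equation}
This covers the remaining values of $a$.\qed

\subsection*{Proof of Proposition \ref{prop:growth}}

By \eqref{white} and \eqref{small}, it suffices to show that the posterior mass of $\{a\le n\}$ tends to zero. Relabel the sample so that $|X_1|$ is largest. With probability tending to one, the radii $|X_i|$ are at most $n^C$, they are $n^{-C}$-separated, and $|X_1|\ge(\log n)^c$. By the growth of $f_0$, for every fixed $k$ we have $Y_1\ge e^{n^k}(1+\max_{i>1}|Y_i|)$ with probability tending to one. Put $h(a)=[(I+G)^{-1}]_{11}$. Then $Q(a)/Y_1^2=h(a)+O(ne^{-n^k})$, uniformly in $a$.

For $a\le n$, comparison with the leading $2\times2$ block of $I+G$ gives
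\[
h(a)\ge2/\{4-K_a(X_1,X_2)^2\}\ge\tfrac12+e^{-n^{C'}}.
\]
For $a\in[n^{C''},2n^{C''}]$ with $C''$ large, the separation gives $\Vert G-I\Vert\le\frac12e^{-n^{C'}}$, and so $h(a)\le\frac12+\frac12e^{-n^{C'}}$. Take $k>C'$. Then $Q$ on the first range exceeds $Q$ on the second by more than any power of $n$. Since $0\le D_n\le n$ and the second range has prior mass at least $\exp(-Cn^{dC''})$, the claim follows from \eqref{ml}.\qed

\section*{Appendix}
\appendix
\section{Proof of Lemmas \ref{lem:size} and \ref{lem:osc}}\label{app:kernel}

Fix an even Schwartz function $\varphi$ with $0\le\widehat\varphi\le1$, $\widehat\varphi=1$ on $B(0,1/2)$, and $\widehat\varphi=0$ outside $B(0,1)$. Put $\varphi_\Omega(x)=\Omega^d\varphi(\Omega x)$. All moments of $\varphi$ of positive order vanish.

\subsection*{Proof of Lemma \ref{lem:size}}

Under \textbf{(E)} let $R=C(\log n)^{1/\gamma}$, with $C$ so large that $\rho(|x|>R)\le1/n$. Under \textbf{(P)} let $R=(n/a^d)^{1/(d+\nu)}$, so that $nR^{-\nu}=(aR)^d$. In both cases $(aR)^d\lesssim\mathcal N(a)$, and w.h.p.\ at most $C(aR)^d$ design points lie outside $B(0,R)$.

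We first construct low-rank approximations. For $a'\le a$ and a center $z$, we use the expansion (see \cite{SHS})
\[
K_{a'}(x,x')=\sum_{j\in\mathbb N_0^d}b_j(x)b_j(x'),\qquad b_j(x)=\{(2a'^2)^{|j|_1}/j!\}^{1/2}(x-z)^je^{-a'^2|x-z|^2}.
\]
Let $u\ge1$ and $|x-z|\le\sqrt u/a$. Then $\sum_{|j|_1\ge5u}b_j(x)^2$ is the probability that a Poisson variable with mean at most $2u$ is at least $5u$. This is at most $e^{2u(e-1)-5u}\le e^{-u}$. Cover $B(0,R')$ by balls of radius $\sqrt u/a$, and take the span of the $b_j$ with $|j|_1<5u$ for all the centers. This is a subspace of $\HH_{a'}$ of dimension at most $C(u+aR'\sqrt u)^d$, and every $K_x$ with $|x|\le R'$ is within squared distance $e^{-u}$ of it.

Projecting onto a subspace of dimension at most $k$ splits the Gram matrix of $m'$ points as $G'+G''$. Both parts are positive semi-definite, $G'$ has rank at most $k$, and $\tr G'\le m'$. So the values of $N$ and $D$ for these points satisfy
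\begin{equation}\label{block}
N\le k+\tr G'',\qquad D\le k\log(1+m'/k)+\tr G'' .
\end{equation}
Under \textbf{(E)}, apply this to the whole sample with $R'=R$ and $u=\log n$. Each point outside $B(0,R)$ adds at most one to $\tr G''$. The bounds on $N_m$ and $D_m$ follow.

Under \textbf{(P)}, put $R_j=2^{-j}R$ and $u_j=1+(\nu+1)j$ for $0\le j\le\log_2R$. Partition $B(0,R)$ into shells with outer radii $R_j$, the last one being a ball. W.h.p.\ the $j$th shell contains $\lesssim nR_j^{-\nu}=2^{j\nu}(aR)^d$ points. By Fischer's inequality, $\log\det(I+G)$ is subadditive over diagonal blocks. Applying \eqref{block} to each shell with $k=\lceil C(aR_ju_j)^d\rceil$ gives
\[
N_m(a')\le D_m(a')\lesssim(aR)^d\Big\{1+\sum_j\big(2^{-jd}u_j^{d+1}+2^{j\nu}e^{-u_j}\big)\Big\}\lesssim(aR)^d .
\]
The events used here do not depend on $a'$.

To bound $J_m(a)$, multiply $f_0$ by a smooth cutoff. This gives $f_1\in\mathcal C^\alpha(CL)$, supported in $B(0,2R)$ and equal to $f_0$ on $B(0,R)$. Taylor's formula, in $L^\infty$ and in $L^2(dx)$, gives
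\[
\Vert f_1-f_1*\varphi_\Omega\Vert_\infty\lesssim\Omega^{-\alpha},\qquad\int_{|\omega|>a}|\widehat f_1|^2\lesssim\int(f_1-f_1*\varphi_a)^2dx\lesssim R^da^{-2\alpha}.
\]
Take $\Omega=a\sqrt{8\alpha\log a}\asymp a\sqrt{\log n}$ and $g=f_1*\varphi_\Omega$. Then
\[
\Vert g\Vert_a^2\lesssim a^d\big(R^d+e^{\Omega^2/(4a^2)}R^da^{-2\alpha}\big)=2(aR)^d,\qquad|f_0-g|\lesssim\Omega^{-\alpha}+1_{\{|x|>R\}}.
\]
Substituting $g$ in \eqref{ridge} completes the proof.\qed

\subsection*{Proof of Lemma \ref{lem:osc}}

Let $\Omega$ be the power of two in $[Ca\sqrt{\log n},2Ca\sqrt{\log n})$. Fix a nonzero smooth $\psi\ge0$ supported in $U$. Put $\psi_\Omega(x)=\psi(x)\cos(\Omega x_1)$ and $T(f)=\int f\psi_\Omega\,dx$.

The squared norm of $T$ on $\HH_{a'}$ is the integral of $|\widehat\psi_\Omega|^2$ against $\mathrm N(0,2a'^2I)$. The integrand is bounded, and on $|\omega_1|\le\Omega/2$ it is $O(\Omega^{-k})$ for every $k$. For $a'\le a$, the remaining set has mass at most $2n^{-C^2/16}$. Taking $k$ and $C$ large makes the squared norm $O(n^{-4}\Omega^{-2\alpha})$. Since $\Vert\tf\Vert_{a'}\le n$ and $A_n\preceq I$, the posterior second moment of $T(f)$ is $O(n^{-2}\Omega^{-2\alpha})$.

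Now take $f_0(x)=c\,\Omega^{-\alpha}\cos(\Omega x_1)$. If $\alpha$ is not an integer, take instead the Weierstrass function $f_0(x)=c\sum_{j\ge0}2^{-j\alpha}\cos(2^jx_1)$. For small $c$ these belong to $\cC$. In both cases $T(f_0)\gtrsim\Omega^{-\alpha}$, because the terms with $2^j\ne\Omega$ have $|2^j\pm\Omega|\ge\Omega/2$ and contribute $O(\Omega^{-k})$ in total. So if $\int_U|f-f_0|\,dx$ is a small enough multiple of $\Omega^{-\alpha}$, then $T(f)\gtrsim\Omega^{-\alpha}$. Markov's inequality finishes the proof.\qed

\section{Some concentration inequalities}\label{app:useful}

Let $Z$ be a sum of independent variables with values in $[0,B]$, or the sum of a sample drawn without replacement from such values. By Chernoff's bounds and \cite[Theorem 4]{Hoef}, with probability at least $1-2e^{-t}$,
\begin{equation}\label{chernoff}
\tfrac12\E Z-CBt\le Z\le2\,\E Z+CBt .
\end{equation}
Let $n\le m\le2n$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, w.h.p.\ all balls $U$ satisfy
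\begin{equation}\label{vc}
\tfrac12m\rho(U)-C\log n\le\#\{i\le m:X_i\in U\}\le2m\rho(U)+C\log n .
\end{equation}
Let $Z$ be a centered Gaussian vector in a Hilbert space, with covariance $\Gamma$. For every vector $z$ and every $t>0$,
\begin{align}
\mathbb P(\Vert Z\Vert^2>2\tr\Gamma+3t\Vert\Gamma\Vert)&\le e^{-t},\label{gauss}\\
\mathbb P(\Vert Z-z\Vert\le t)&\le t\,(e/\tr\Gamma)^{1/2}.\label{small}
\end{align}
The first bound follows from \cite[Lemma 1]{LM}. For the second, use $\E e^{-s\Vert Z-z\Vert^2}\le\det(I+2s\Gamma)^{-1/2}\le(2s\tr\Gamma)^{-1/2}$ with $s=1/(2t^2)$.

\begin{lemma}\label{lem:matrix}
Let $\phi_1,\dots,\phi_k$, $k\le n$, be i.i.d.\ vectors of norm at most one in a separable Hilbert space. Put $\Gamma=\E\,\phi_1\otimes\phi_1$ and $S=\sum_i\phi_i\otimes\phi_i$.

(a) W.h.p., $k\Gamma\preceq C(S+I\log n)$.

(b) If $k\Vert\Gamma\Vert\le n^{-c}$ for a fixed $c>0$, then $\Vert S\Vert\le C$ w.h.p.
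\end{lemma}

\begin{proof}
Fix $q$. Write $\phi_i=\phi_i'+\phi_i''$, where $\phi_i'$ is the projection on the leading $r=\lceil n^{q+3}\rceil$ eigenvectors of $\Gamma$. Define $\Gamma',\Gamma'',S',S''$ accordingly. Then $\Vert\Gamma''\Vert\le1/r$, so $k\Gamma''\preceq I$. The off-diagonal part of the Gram matrix of the $\phi_i''$ has expected squared Frobenius norm at most $n^2\tr(\Gamma''^2)\le n^2/r$. Hence $\Vert S''\Vert\le2$ with probability at least $1-n^{-q-1}$. Since $S'\preceq2S+2S''$ and $S\preceq2S'+2S''$, it suffices to treat $S'$.

We use the matrix Chernoff inequalities \cite[Theorem 1.1]{Tropp}. For a sum $Z$ of independent positive semi-definite $r\times r$ matrices of norm at most $B$, they give
\[
\mathbb P\{\lambda_{\min}(Z)\le\tfrac12\}\le re^{-1/(8B)}\ \text{ if }\E Z=I,\qquad\mathbb P(\Vert Z\Vert\ge t)\le r(e\Vert\E Z\Vert/t)^{t/B}.
\]
The second inequality, with $B=1$ and $t$ a large constant, proves (b). For (a), let $l=\lceil C\log n\rceil$ and $T=k\Gamma'+lI$. Apply the first inequality to the matrices $T^{-1/2}(\phi_i'\otimes\phi_i')T^{-1/2}$ together with $l$ copies of $T^{-1}$, taking $B=1/l$. It gives $S'+lI\succeq T/2$.
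\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BP} A. Bhattacharya and D. Pati. Posterior contraction in Gaussian process regression using Wasserstein approximations. arXiv:1502.02336, 2015.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.
\bibitem{CKP} I. Castillo, G. Kerkyacharian and D. Picard. Thomas Bayes' walk on manifolds. \emph{Probab. Theory Related Fields}, 158:665--710, 2014.
\bibitem{CT} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.
\bibitem{ES} M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7:1--42, 2013.
\bibitem{Hoef} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
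\bibitem{KKW} M. Kohler, A. Krzy\.zak and H. Walk. Optimal global rates of convergence for nonparametric regression with unbounded data. \emph{J. Statist. Plann. Inference}, 139:1286--1296, 2009.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\bibitem{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem{NW} F. J. Narcowich and J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory}, 64:69--94, 1991.
\bibitem{NSZ} D. Nieman, B. Szab\'o and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2109.10755.
\bibitem{PBC} D. Pati, A. Bhattacharya and G. Cheng. Optimal Bayesian estimation in random covariate design with a rescaled Gaussian process prior. \emph{J. Mach. Learn. Res.}, 16, 2015. arXiv:1411.7420.
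\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{Rosa} P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.
\bibitem{RS} J. Rousseau and B. Szab\'o. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Ann. Statist.}, 45:833--865, 2017.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem{VZ07} A. W. van der Vaart and J. H. van Zanten. Bayesian inference with rescaled Gaussian process priors. \emph{Electron. J. Stat.}, 1:433--448, 2007.
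\bibitem{VZ09} A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37:2655--2675, 2009.
\bibitem{VZ11} A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.}, 12:2095--2119, 2011.
\bibitem{Zhang} T. Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.}, 15:1397--1437, 2003.
\end{thebibliography}
\end{document}
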